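\documentclass[runningheads]{llncs}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{cleveref}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\OFF}{\mathrm{OFF}}
\newcommand{\ON}{\mathrm{ON}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Fb}{\bar F}
\newcommand{\Uc}{\check U}
\newcommand{\Hc}{\check H}

\begin{document}

\title{Run-Out Pricing on Arbitrary Networks:\\ The Exact Worst-Case Prophet Ratio in Thick Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Run-Out Pricing on Arbitrary Networks}
\institute{}
\maketitle

\begin{abstract}
We study dynamic pricing of products that share scarce resources, such as hotel upgrades for overlapping stays. Arrivals are Poisson and the capacity constraints are arbitrary. Valuations are independent and follow one distribution $F$, up to product-specific scale factors in a fixed range. We compare the seller's revenue with the welfare of a prophet, on the worst network, as the number of customers per sellable unit grows.

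For every unbounded $F$ with finite mean, we determine the limiting ratio exactly. It is the almost sure value of $\limsup_i \max(X_1,\dots,X_i)/\Uc(\log i)$, where the $X_i$ are samples from $F$ and $\Uc$ is the convex minorant of the price that sells with probability $e^{-t}$. An explicit network version of Dynamic Run-Out Pricing attains this ratio. No online rule has a better worst case, even if it observes the valuations. For exponential, gamma and lognormal valuations, posted prices therefore collect a $1-o(1)$ fraction of the prophet's welfare, uniformly over all networks. For normal and Pareto valuations, no constant fraction is possible. When the hazard rate is eventually nonincreasing, a price elasticity asymptotic to $\kappa\log\log p$ gives the ratio $e^{1/\kappa}$.

For exponential valuations we also remove the restriction on scales. With at least $m\to\infty$ expected customers per unit and at most $N$ in total, the worst ratio is $(1+o(1))(1+\log\log N/\log m)$. Our guarantees concern revenue; we do not claim a polynomial running time.
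\end{abstract}

\section{Introduction}
A seller with a few units and many potential customers is in a strong position. For a single product, \citet{Ek} shows that a very simple rule exploits it. Dynamic Run-Out Pricing (DROP) sells to each customer with probability equal to the remaining inventory divided by the remaining number of customers. Its optimality gap vanishes for bounded and exponential valuations. In both cases its revenue is also asymptotic to the welfare of a \emph{prophet} who sees every valuation in advance. Pareto valuations call for a tail-aware correction.

That paper is motivated by hotel upgrades. It sets aside multi-night bookings and network effects, and it closes by asking where, in terms of the hazard rate, run-out pricing stops being adequate. We take up the network form of this question. An upgrade for one stay blocks upgrades for many others, so every sale is a commitment made before the rest of the demand is seen. When each resource has only a few units, there is no law of large numbers within a resource. Can an abundance of customers make up for the lack of foresight, however large and entangled the network is?

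We answer this for every valuation distribution with finite mean, assuming Poisson arrivals and products whose valuations differ only by bounded scale factors. The answer is a single number $\Gamma(F)\in[1,\infty]$, computed from the tail of $F$. It does not follow the extreme value classification that governs one resource. Normal and exponential valuations lie in the same domain of attraction, yet they have $\Gamma=\infty$ and $\Gamma=1$.

\subsection{Literature Review}
The Poisson pricing model is due to \citet{GvR94,GvR97}. Their asymptotic results, and the re-solving bounds of \citet{Jasin} and \citet{WW}, fix the network and let inventories grow. Without large inventories, \citet{MRST} approximate the optimal policy within a factor of one plus the largest number of resources used by a product.

With scarce inventory and a large market, exact results are available for one resource. Besides \citet{Ek}, see \citet{AR25,AR26} for run-out policies, and \citet{KK}, \citet{CPV} and \citet{KM} for comparisons with the prophet. These works treat specific distributions or assume a domain of attraction.

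For arbitrary downward-closed constraints on $n$ elements, \citet{BIK} show that online selection can lose a factor $\Omega(\log n/\log\log n)$, even in random order. \citet{Rub} gives polylogarithmic upper bounds, \citet{RS} obtain $O(\log n)$ in random order, and \citet{Zhang} closes the remaining gaps. These bounds are worst-case over values, so they grow with $n$. We fix the distribution, let the network be unrestricted, and obtain an exact constant.

We borrow several ideas. The log-sum form of the value function under exponential demand is classical \citep{KD,GvR94,GvR97}. \citet{BS} compare the maximum random weight in a set family with the logarithm of its size, for logistic and exponential weights. Together, these two facts essentially give our upper bound for exponential valuations with a common mean. Treating large values first, in separate time windows, is the ``big-decisions-first'' principle of \citet{RS}. Their hard instance, which is for adversarial order and two-point values, also combines a tree with error-correcting codes. Nested log-moment bounds are familiar from the generalized random energy model \citep{DG}. Series like the one defining $\Gamma$ arise in the almost sure stability of maxima \citep{BN,RT}. What is new is a policy and a family of networks whose ratios meet exactly, for every $F$.

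\subsection{Main Contributions and Insights}
\begin{enumerate}
\item \textbf{An Exact Ratio for Every Tail:} Let valuations follow an unbounded, finite-mean distribution $F$ up to bounded scale factors. As markets become thick, the worst ratio of prophet welfare to posted-price revenue tends to $\Gamma(F)$ (\Cref{thm:main}). No density, regularity or domain of attraction is assumed. Observing valuations does not improve the limit.

\item \textbf{Run-Out Pricing for Networks:} The limit is attained by an explicit policy, Network DROP (N-DROP). Whenever $\Gamma(F)=1$, it is asymptotically optimal in ratio, uniformly over all networks and inventories.

\item \textbf{Two Hazard Rate Boundaries:} A hazard rate that tends to infinity rules out every constant guarantee, while one with a positive finite limit gives $\Gamma=1$. Among eventually nonincreasing hazard rates, a second transition occurs at order $(\log\log p)/p$ (\Cref{cor:hazard}).

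\item \textbf{The Cost of Unequal Price Sensitivities:} For exponential valuations with arbitrary means, we find the leading-order trade-off between thickness and total market size (\Cref{thm:exp}).
\end{enumerate}

\subsection{Paper Organization}
\Cref{sec:model} presents the model and N-DROP. \Cref{sec:main} gives the exact ratio, the worst-case networks and the hazard rate boundaries. \Cref{sec:exp} treats unrestricted exponential means. The body explains the arguments, and \Cref{sec:proofs} contains the complete proofs.

\section{Preliminaries}\label{sec:model}
A seller offers $n$ products during the time interval $[0,1]$. The vector of units sold must stay in a finite, downward-closed set $\cX\subset\mathbb Z_+^n$ that contains the unit vectors $e_j$. A resource network is the case $\cX=\{x\in\mathbb Z_+^n: \mathbf Ax\le \mathbf k\}$ with a nonnegative consumption matrix $\mathbf A$.

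Customers for product $j$ arrive by independent Poisson processes of rates $\lambda_j$. Their valuations are independent and nonnegative, with a known distribution $F_j$ of finite mean. A customer offered the price $p$ buys if her valuation is at least $p$, which has probability $\Fb_j(p)$. We call these data a \emph{market} and compare three quantities:
\begin{itemize}
\item $V$, the optimal expected revenue from dynamic posted prices;
\item $\ON$, the optimal expected total valuation collected by an online rule that sees each valuation on arrival and then irrevocably accepts or rejects;
\item $\OFF$, the expected largest total valuation of a feasible set of customers.
\end{itemize}
Clearly $V\le\ON\le\OFF$.

\begin{definition}
Let $K_j=\max_{x\in\cX}x_j$. A market is \emph{$m$-thick} if $\lambda_j\ge mK_j$ for every product $j$.
\end{definition}
One product with $K$ units and $N$ expected customers has thickness $N/K$. Thus $m\to\infty$ extends the regime of \citet{Ek}, and it leaves the network and the inventories free to vary with $m$.

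Our first benchmark is \emph{static pricing}, which fixes a sales vector and the prices in advance.
\begin{proposition}\label{prop:static}
Suppose that an $m$-thick market has valuations distributed as $s_jX$, with $s_j>0$ and $X\sim F$. Then static pricing gives $V\ge\pi_m\sigma$, where
\[
\sigma=\max_{x\in\cX}\sum_js_jx_j,\qquad \pi_m=\sup_{p\ge0}\;p\bigl(1-e^{-m\Fb(p)}\bigr).
\]
\end{proposition}
As $m\to\infty$, $\pi_m$ tends to the upper endpoint $\bar p$ of $F$. If $0<\bar p<\infty$, then $\OFF\le\bar p\sigma$, so $\OFF/V\to1$ uniformly. We therefore concentrate on unbounded distributions.

N-DROP uses consecutive time windows $c=1,\dots,C$, of lengths $\tau_c>0$ with $\sum_c\tau_c\le1$, and sells nothing after the last one. Its other parameters are markups $a_1\ge\dots\ge a_C>0$ and coefficients $\beta_{jc}\ge0$. Set $\Phi_{C+1}\equiv0$. For $x\in\cX$ and $0\le u\le\tau_c$, define
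\begin{equation}\label{eq:phi}
\Phi_c(x,u)=a_c\log\sum_{\xi\in\mathbb Z_+^n:\;x+\xi\in\cX}e^{\Phi_{c+1}(x+\xi)/a_c}\prod_j\frac{(u\lambda_j\beta_{jc})^{\xi_j}}{\xi_j!},
\qquad \Phi_c(x)=\Phi_c(x,\tau_c),
\end{equation}
with $0^0=1$. Suppose that $x$ has been sold and time $u$ remains in window $c$. If $x+e_j\in\cX$, product $j$ is offered at
\begin{equation}\label{eq:price}\tag{N-DROP}
p_j=a_c+\Phi_c(x,u)-\Phi_c(x+e_j,u).
\end{equation}
We write $D$ for the expected revenue of this policy.

\begin{example}
Take one product with $K$ units, rate $N$ and $\Fb(p)=e^{-p}$. Use one window, with $\tau_1=a_1=1$ and $\beta_{11}=1/e$. With $k$ units left, the price is $\log(uN/k)+o(1)$ as $uN\to\infty$, which is the run-out price. Moreover $\Phi_1(0)=K\log N-K-\log K!+o(1)$, the revenue found for DROP by \citet{Ek}.
\end{example}

The number $\Phi_1(0)$ bounds the revenue from below and a prophet from above.
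\begin{proposition}\label{prop:revenue}
If $\Fb_j(p)\ge\beta_{jc}e^{1-p/a_c}$ for all $j$, $c$ and $p\ge0$, then $D\ge\Phi_1(0)$.
\end{proposition}

\begin{proposition}\label{prop:prophet}
Give each customer, as a function of her product and valuation, either no class, or a class in $\{1,\dots,C\}$ and a weight $W\ge0$. Suppose that for all $j$ and $c$, a customer for product $j$ satisfies
\[
\EX\bigl[e^{W/a_c}\mathbf 1\{\text{her class is }c\}\bigr]\le\tau_c\beta_{jc}.
\]
Then the expected largest weight of a feasible set of classified customers is at most $\Phi_1(0)$.
\end{proposition}
Neither hypothesis mentions $\cX$. Choosing the parameters is therefore a question about the valuation distributions alone.

\section{The Exact Ratio under General Demand}\label{sec:main}
In this section we determine the worst-case ratio for every unbounded distribution with finite mean. \Cref{tab:results} lists some consequences.

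\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Valuations}&\textbf{Ratio}&\textbf{Result}\\ \hline
Bounded&$1$&\Cref{prop:static}\\ \hline
Normal (positive part); Weibull with shape above $1$&$\infty$&\Cref{cor:hazard}(a)\\ \hline
Exponential; gamma&$1$&\Cref{cor:hazard}(b)\\ \hline
Lognormal; Weibull with shape below $1$&$1$&\Cref{cor:hazard}(c)\\ \hline
Hazard rate $\kappa(\log\log p)/p$ for large $p$&$e^{1/\kappa}$&\Cref{cor:hazard}(c)\\ \hline
Pareto with finite mean&$\infty$&\Cref{cor:hazard}(c)\\ \hline
\end{tabular}
\caption{The limit, as $m\to\infty$, of the worst ratio $\OFF/V$ over $m$-thick markets with bounded scale factors.}
\label{tab:results}
\end{table}

For $t\ge0$, let $U(t)=\sup\{p:\Fb(p)\ge e^{-t}\}$. This is the run-out price when there are $e^t$ customers per unit. Since $\Fb$ is left-continuous,
\begin{equation}\label{eq:inverse}
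U(t)\ge p\iff\Fb(p)\ge e^{-t}.
\end{equation}
Let $\Uc$ be the greatest convex function below $U$ on $[0,\infty)$. It is nondecreasing and $\Uc(0)=U(0)$, so it is either constant or tends to infinity.

\begin{definition}
The \emph{network index} of an unbounded distribution $F$ is
\begin{equation}\label{eq:gamma}
\Gamma(F)=\inf\Bigl\{G>0:\ \sum_{i\ge1}\Fb\bigl(G\,\Uc(\log i)\bigr)<\infty\Bigr\},\qquad\inf\emptyset=\infty.
\end{equation}
\end{definition}
\begin{remark}
We have $\Gamma\ge1$, because $\Fb(\Uc(\log i))\ge1/i$. For independent samples $X_i$ from $F$,
\[
\Gamma(F)=\limsup_{i\to\infty}\frac{\max(X_1,\dots,X_i)}{\Uc(\log i)}\qquad\text{almost surely.}
\]
Both sides are infinite if $\Uc$ is constant. Otherwise the right side equals $\limsup_i X_i/\Uc(\log i)$, and the two Borel--Cantelli lemmas give the identity.
\end{remark}

\begin{theorem}\label{thm:main}
Let $F$ be unbounded with finite mean, and fix $\bar s\ge1$. Let $\mathcal M_m$ be the set of all $m$-thick markets whose valuations are distributed as $s_jX$, with $X\sim F$ and $1\le s_j\le\bar s$. Then
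\[
\lim_{m\to\infty}\ \sup_{\mathcal M_m}\frac{\OFF}{V}\;=\;\lim_{m\to\infty}\ \sup_{\mathcal M_m}\frac{\OFF}{\ON}\;=\;\Gamma(F).
\]
If $\Gamma(F)<\infty$, both suprema are finite for every $m>0$, and N-DROP attains the limit. If $\Gamma(F)=\infty$, both are infinite for every $m$.
\end{theorem}
The theorem follows from two matching bounds.

\begin{proposition}\label{prop:upper}
For every $G'>\Gamma(F)$ there is a constant $C_0=C_0(F,\bar s,G')$ such that, in every market of \Cref{thm:main}, N-DROP with suitable parameters satisfies $\OFF\le G'D+C_0\sigma$.
\end{proposition}
\begin{proposition}\label{prop:lower}
We have $\lim_{m\to\infty}\sup_{\mathcal M_m}\OFF/\ON\ge\Gamma(F)$. This holds already for resource networks in which $s_j=K_j=1$ for all $j$.
\end{proposition}

Indeed, \Cref{prop:static} gives $\sigma\le V/\pi_m\le\OFF/\pi_m$, where $0<\pi_m\to\infty$. So \Cref{prop:upper} yields $\OFF/V\le G'+C_0/\pi_m$ and $G'D\ge(1-C_0/\pi_m)\OFF$. The suprema are nonincreasing in $m$ and $V\le\ON$, so \Cref{prop:lower} completes the proof of \Cref{thm:main}.

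The idea behind \Cref{prop:upper} is that every tangent to $\Uc$ describes an exponential demand curve below the true one. We open a window for the tangent at each large integer $t$ up to a cutoff, steepest first, and use its slope as the markup. The window has length $e^t\Fb(G\Uc(t))$. This is long enough for its customers with valuations above $\Uc(t)$ to be as numerous as the prophet's customers with valuations above $G\Uc(t)$. The total length is finite exactly when the series in \eqref{eq:gamma} converges.

\subsection{The Worst-Case Networks}
To prove \Cref{prop:lower}, we construct networks in which the seller cannot avoid either the convex minorant or the division of time.

A \emph{tree market} has levels $\ell=1,\dots,L$. Level $\ell$ has positive integers $M_\ell,Q_\ell,r_\ell,k_\ell$, an integer $0\le d_\ell\le r_\ell$, a rate $B_\ell$ and a valuation distribution. It also has a code $\mathcal C_\ell\subseteq\{1,\dots,Q_\ell\}^{r_\ell}$ in which any $d_\ell$ coordinates determine the codeword, and every symbol occurs in every coordinate. The \emph{trivial code} has $Q=r=1$ and $d=0$. We require that $k_L=r_L$ and that $k_\ell r_{\ell-1}$ divide $k_{\ell-1}$.

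A \emph{block} of level $\ell$ is a list of $r_\ell$ \emph{slots}, and each slot has $M_\ell$ \emph{branches}. Each branch contains one product for each of the $Q_\ell$ symbols, with the rate and distribution of that level. These are the slot's \emph{own} products. If $\ell>1$, each branch also contains $k_{\ell-1}/(k_\ell r_{\ell-1})$ blocks of level $\ell-1$, whose contents lie \emph{below} the slot. The market is one block of level $L$. Sales are feasible when:
\begin{enumerate}
\item all sales in or below any one slot use the same branch of it;
\item each slot sells at most one unit of its own products in total;
\item the symbols of the own products sold in any one block agree with some codeword.
\end{enumerate}
This market is $(\min_\ell B_\ell)$-thick. It is a resource network: give each product a private resource of capacity one, and let each minimal infeasible set $S$ of products share a resource of capacity $|S|-1$.

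Let $H_\ell(y)=\EX(X-y)^+$ for a valuation $X$ of level $\ell$. Let $o_\ell$ be the prophet's expected value from the own products of one block of level $\ell$.

\begin{proposition}\label{prop:tree}
Choose thresholds $0\le y_\ell\le y'_\ell$ and $z_\ell\ge0$. Put $f_\ell=B_\ell\max\{H_\ell(y_\ell),Q_\ell H_\ell(y'_\ell)\}$. Let $g_\ell$ be the sum of $\lambda_j\EX_{X\sim F_j}(X-z_\ell)^+$ over the products $j$ below one slot of level $\ell$. Then $\OFF\ge\sum_\ell k_\ell o_\ell/r_\ell$ and
\[
\ON\le\sum_\ell k_\ell\Bigl[\Bigl(1-\frac{d_\ell}{r_\ell}\Bigr)y_\ell+\frac{d_\ell}{r_\ell}y'_\ell+z_\ell+f_\ell\Bigr]+\max_\ell k_\ell\,(M_\ell f_\ell+g_\ell).
\]
\end{proposition}
The code lets an online rule choose among symbols for only $d_\ell$ of the $r_\ell$ sales in a block. The rule therefore earns an average of a high and a low price, and this is the source of the convex minorant. The choice among branches enters through a \emph{maximum} over levels, because searching at a level requires that the branches above it be fixed. The prophet enjoys this choice at every level. Given $G<\Gamma(F)$, the proof stacks enough levels for the last term to be negligible, while each level has a ratio of nearly $G$ or more.

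\subsection{The Hazard Rate Boundaries}
\begin{corollary}\label{cor:hazard}
Let $F$ be unbounded with finite mean, and suppose that it has a density, with hazard rate $h(p)$, for all large $p$. The limit in \Cref{thm:main} is as follows.
\begin{enumerate}
\item[(a)] If $h(p)\to\infty$, then $\Gamma(F)=\infty$.
\item[(b)] If $h(p)$ has a positive finite limit, then $\Gamma(F)=1$.
\item[(c)] If $h$ is eventually nonincreasing and $p\,h(p)/\log\log p\to\kappa\in[0,\infty]$, then $\Gamma(F)=e^{1/\kappa}$. This is read as $\infty$ for $\kappa=0$ and as $1$ for $\kappa=\infty$.
\end{enumerate}
\end{corollary}
The quantity $p\,h(p)$ is the price elasticity of demand. The two failures have different economic causes. With a light tail, a sale may rule out many alternatives, and no customer will pay enough to compensate for them. With a very heavy tail, cutting the search time lowers the attainable price substantially, and the horizon cannot accommodate a long chain of decisions. Between the two, the seller can charge for each commitment and can make it quickly.

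\section{Exponential Demand with Arbitrary Price Sensitivities}\label{sec:exp}
\Cref{thm:main} keeps the scale factors in a fixed range. We now drop this restriction for exponential valuations. Each scale needs its own window, so the size of the market matters, but only through an iterated logarithm.

\begin{theorem}\label{thm:exp}
Let $\mathcal E_{m,N}$ be the set of $m$-thick markets with $\sum_j\lambda_j\le N$ whose valuations are exponential with arbitrary product-dependent means. As $m\to\infty$, uniformly in $N\ge m$,
\[
\sup_{\mathcal E_{m,N}}\frac{\OFF}{V}=(1+o(1))\Bigl(1+\frac{\log\log N}{\log m}\Bigr).
\]
The same holds with $\ON$ in place of $V$. The better of N-DROP and static pricing attains the bound.
\end{theorem}
Posted prices thus approach the prophet on all such markets if and only if $\log m/\log\log N\to\infty$. At thickness $m=(\log N)^\alpha$, the limiting ratio is $1+1/\alpha$. The upper bound uses $O(\log N)$ windows of equal length. The lower bound uses a tree market with trivial codes and a different mean at each level.

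\begin{remark}\label{rmk:pool}
In the upgrade application of \citet{Ek}, the pool of customers is known. The upper bounds of both theorems also hold, for $m\ge1$, when product $j$ has exactly $\lambda_j$ customers and all customers arrive in uniformly random order. We prove the lower bounds only for Poisson arrivals.
\end{remark}

\section{Conclusion}
In thick Poisson markets with a common valuation distribution up to bounded scales, the worst-case value of foresight is the single number $\Gamma(F)$. A network version of run-out pricing attains it without observing any valuation. For exponential, gamma and lognormal demand this number is one, so no network structure prevents the seller from collecting almost all of the prophet's welfare.

Three questions remain. The sums in \eqref{eq:phi} can have exponentially many terms, and it would be useful to know on which networks they can be approximated efficiently. Our worst-case networks are not hotel calendars, so the exact ratio for interval products may be smaller when $\Gamma(F)>1$. Finally, our guarantees are multiplicative and do not give a vanishing additive gap to the optimal pricing policy.

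\newpage
\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs of \Cref{sec:model}}

\subsubsection*{Proof of \Cref{prop:static}.}
Fix $x$ attaining $\sigma$, and offer product $j$ at the price $s_jp$ until $x_j$ units are sold. If $x_j\ge1$, split its customers at random into $x_j$ Poisson streams, each of rate at least $m$. Each stream contains a willing buyer with probability at least $1-e^{-m\Fb(p)}$. The number of sales is at least the number of such streams. Sum over $j$ and optimize $p$. \qed

\subsubsection*{Proof of \Cref{prop:revenue}.}
By downward closure and backward induction on $c$, $\Phi_c(x,u)$ is nonincreasing in $x$. Hence $p_j\ge a_c>0$. Differentiating \eqref{eq:phi} and shifting $\xi_j$ by one gives
\[
\partial_u\Phi_c(x,u)=a_c\sum_{j:\,x+e_j\in\cX}\lambda_j\beta_{jc}\,e^{(\Phi_c(x+e_j,u)-\Phi_c(x,u))/a_c}
=a_c\sum_{j:\,x+e_j\in\cX}\lambda_j\beta_{jc}\,e^{1-p_j/a_c}.
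\]
Consider the revenue collected so far plus the current value of $\Phi_c(x,u)$. This process starts at $\Phi_1(0)$ and ends at the total revenue. It does not jump between windows, since $\Phi_c(x,0)=\Phi_{c+1}(x)$. It rises by $a_c$ at each sale, and otherwise falls at the rate $\partial_u\Phi_c$. An available product $j$ sells with intensity $\lambda_j\Fb_j(p_j)$. Integrating over the windows,
\begin{equation}\label{eq:drift}
D-\Phi_1(0)=\EX\int a_c\sum_{j:\,x+e_j\in\cX}\lambda_j\bigl(\Fb_j(p_j)-\beta_{jc}e^{1-p_j/a_c}\bigr)\,dt,
\end{equation}
where $c$, $x$ and $p_j$ take their values at time $t$. The integrand is nonnegative. \qed

\subsubsection*{Proof of \Cref{prop:prophet}.}
Let $O_c(x)$ be the largest weight of a set of customers of classes $c,\dots,C$ that can feasibly be added to $x$, and let $O_{C+1}\equiv0$. We show by backward induction that
\begin{equation}\label{eq:moment}
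\EX\, e^{O_c(x)/a_c}\le e^{\Phi_c(x)/a_c}\qquad(x\in\cX).
\end{equation}
First, $\EX\, e^{O_{c+1}(x)/a_c}\le e^{\Phi_{c+1}(x)/a_c}$. This is trivial for $c=C$. For $c<C$ it follows from the induction hypothesis and Jensen's inequality, because $a_{c+1}/a_c\le1$.

For a set $S$ of class-$c$ customers, let $\xi(S)$ count its members by product and let $W(S)$ be its weight. Then
\[
e^{O_c(x)/a_c}\le\sum_{S:\;x+\xi(S)\in\cX}e^{W(S)/a_c}\,e^{O_{c+1}(x+\xi(S))/a_c}.
\]
Different classes form independent Poisson processes. A Poisson variable $P$ with mean $\mu$ has $\EX\binom Pk=\mu^k/k!$, so the hypothesis gives
\[
\EX\sum_{S:\;\xi(S)=\xi}e^{W(S)/a_c}\le\prod_j\frac{(\lambda_j\tau_c\beta_{jc})^{\xi_j}}{\xi_j!}.
\]
Taking expectations and comparing with \eqref{eq:phi} proves \eqref{eq:moment}. Jensen's inequality then gives $\EX\, O_1(0)\le\Phi_1(0)$. \qed

\subsection{Proofs of \Cref{sec:main}}

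\subsubsection*{Proof of \Cref{prop:upper}.}
Choose $G\in(\Gamma(F),G')$ and $\epsilon\in(0,1)$ with $G(1+\epsilon)/(1-\epsilon)\le G'$. Since $\Gamma(F)<\infty$, we have $\Uc\to\infty$. For integers $t\ge1$, put
\[
\tau_t=e^t\Fb(G\Uc(t)),\qquad a_t=\Uc'_+(t),\qquad w_t=\Uc(t)-U(0)-a_t.
\]
The interval $(e^{t-1},e^t]$ contains at least $e^t/4$ integers $i$. Each contributes at least $\Fb(G\Uc(t))$ to the convergent series \eqref{eq:gamma}. Hence $\sum_t\tau_t<\infty$.

Fix $u\ge1$. For large $t$ we have $\tau_t<e^{-u}$, so \eqref{eq:inverse} gives $G\Uc(t)>U(t+u)\ge\Uc(t+u)$. By convexity,
\[
a_t\le\Uc(t+1)-\Uc(t)\le(G-1)\Uc(t)/u.
\]
As $u$ is arbitrary, $w_t/\Uc(t+1)\to1$.

Round each $s_j$ down to a power of $1+\epsilon$. This produces at most $I=1+\log\bar s/\log(1+\epsilon)$ rounded scales. Choose $t_0$, independently of the market, such that
\[
I\sum_{t\ge t_0}\tau_t\le1,\qquad\text{and}\qquad a_t>0,\quad w_t\ge(1-\epsilon)\Uc(t+1)\quad\text{for all }t\ge t_0.
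\]
For $t\ge t_0$ and $p\ge0$, let $t'=t+(p+U(0)-\Uc(t))/a_t$. The tangent inequality $U(0)\ge\Uc(t)-ta_t$ shows that $t'\ge0$. The same tangent gives $U(t')\ge p+U(0)\ge p$. Therefore
\begin{equation}\label{eq:minorant}
\Fb(p)\ge e^{-t'}=\beta_te^{1-p/a_t},\qquad\text{where }\beta_t=e^{-t+w_t/a_t}.
\end{equation}

Given the market, choose $t_1\ge t_0$ so large that the customers with $X\ge G\Uc(t_1+1)$ have expected total valuation at most $\sigma$. Open a window for each pair $(s,t)$, where $s$ is a rounded scale and $t_0\le t\le t_1$. Its length is $\tau_t$ and its markup is $sa_t$. Its coefficient is $\beta_t$ for products of rounded scale $s$, and zero for the others. Order the windows by decreasing markup. Since $\Fb_j(p)\ge\Fb(p/s)$ for products of rounded scale $s$, \eqref{eq:minorant} verifies the hypothesis of \Cref{prop:revenue}.

A customer with rounded scale $s$ and $G\Uc(t)\le X<G\Uc(t+1)$ receives the class $(s,t)$ and the weight $sw_t$. The hypothesis of \Cref{prop:prophet} holds because $\Fb(G\Uc(t))e^{w_t/a_t}=\tau_t\beta_t$. So the expected largest feasible weight is at most $D$.

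A classified customer's valuation is at most $(1+\epsilon)sG\Uc(t+1)$, which is at most $G'$ times her weight. Customers with $X<G\Uc(t_0)$ contribute at most $G\Uc(t_0)\sigma$ to any feasible set. Hence $\OFF\le G'D+(G\Uc(t_0)+1)\sigma$. \qed

\subsubsection*{Proof of \Cref{prop:tree}.}
The prophet can work from the top down. In each block she visits, she takes the best feasible set of own customers. This fixes a branch in each slot, chosen arbitrarily if the slot is unused, and she visits the blocks in those branches. Their customers are independent of her choices so far. She visits $k_\ell/r_\ell$ blocks of level $\ell$, which proves the first bound.

Now fix an online rule. A slot is \emph{committed} to a branch once a customer in or below the slot has been accepted in that branch. It is \emph{reached} if every slot above it is committed to the branch containing it. It is \emph{open} if it is reached and uncommitted. At most $k_\ell$ slots of level $\ell$ are ever reached, and they lie in at most $k_\ell/r_\ell$ blocks.

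Give a slot of level $\ell$ the mass $1/k_\ell$. Initially the open slots have total mass one. When an open slot of level $\ell$ commits, it is replaced by $k_{\ell-1}/k_\ell$ slots of level $\ell-1$, or by none if $\ell=1$. Some of these may commit at the same moment, and are replaced in turn. So the total mass of the open slots never exceeds one.

Consider a customer who can feasibly be accepted. Following her path from the top shows that she either lies below an open slot, or is an own customer of a reached slot. Let $\ell$ be the level of that slot. In the first case, assign her the threshold $z_\ell$. In the second, assign $y'_\ell$ if her block has made fewer than $d_\ell$ own sales, and $y_\ell$ otherwise. Her valuation is at most her threshold plus the positive part of her excess over it.

The threshold $z_\ell$ is collected at most once per reached slot, since the acceptance commits the slot. The other thresholds total at most $d_\ell y'_\ell+(r_\ell-d_\ell)y_\ell$ per reached block.

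Thresholds depend only on the product and the past. The expected total excess is therefore at most the expected time integral of the rate at which acceptable customers bring excess. The own products in one branch of a reached slot bring excess at rate at most $f_\ell$, because only one symbol remains available after $d_\ell$ own sales in the block. A reached, committed slot thus contributes at most $f_\ell$. An open slot, with everything below it, contributes at most $M_\ell f_\ell+g_\ell$. By the bound on the mass, the total rate is always at most
\[
\sum_\ell k_\ell f_\ell+\max_\ell k_\ell(M_\ell f_\ell+g_\ell).
\]
The horizon has length one, which proves the second bound. \qed

\subsubsection*{Proof of \Cref{prop:lower}.}
We use only tree markets in which every valuation has distribution $F$. Suppose that, as $m\to\infty$, the supremum of $\OFF/\ON$ over such $m$-thick markets has a limit smaller than some finite $G$. Then $G>1$, and it suffices to prove that $\Gamma(F)\le G$. Fix $0<\epsilon\le\min\{1/4,1/G\}$ and $m$ such that all these $m$-thick markets satisfy
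\begin{equation}\label{eq:assume}
\frac{\ON}{\OFF}>\frac{1/G+4\epsilon}{1-\epsilon}.
\end{equation}
Let $H(y)=\EX(X-y)^+=\int_y^\infty\Fb(p)\,dp$. It is positive and continuous, and it decreases to zero.

A \emph{gadget of value $v>0$} consists of the parameters $M,Q,r,d,B,\mathcal C$ of one level, and thresholds $0\le y\le y'$, such that
\begin{enumerate}
\item[(G1)] $(1-d/r)y+(d/r)y'\le(1/G+\epsilon)v$;
\item[(G2)] $BH(y)=\epsilon v$ and $QBH(y')\le\epsilon v$;
\item[(G3)] $\epsilon v\le y'$ and $\epsilon rv\le2y'$;
\item[(G4)] the prophet's value from the own products of a block satisfies $o\ge(1-\epsilon)rv$.
\end{enumerate}
The first lemma limits how many gadgets can be stacked. The next two construct gadgets.

\begin{lemma}\label{lem:stack}
Suppose that gadgets $1,\dots,L$ have values $v_\ell\ge mH(0)/\epsilon$, and that for $\ell\ge2$,
\begin{equation}\label{eq:sep}
4M_{\ell-1}y'_{\ell-1}\le\epsilon M_\ell v_\ell,\qquad 2M_\ell H(\epsilon v_\ell)\le H(y'_{\ell-1}).
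\end{equation}
Then $\sum_\ell1/M_\ell<1/\epsilon$. In particular, the gadgets with any given $M$ have bounded values.
\end{lemma}
\begin{proof}
Set $k_L=r_L$ and $\omega=k_LM_Lv_L$. Going down, let $k_{\ell-1}$ be the least multiple of $k_\ell r_{\ell-1}$ with $k_{\ell-1}M_{\ell-1}v_{\ell-1}\ge\omega$. By (G3) and \eqref{eq:sep}, we have $k_\ell r_{\ell-1}M_{\ell-1}v_{\ell-1}\le k_\ell M_\ell v_\ell/2$. Induction then gives
\[
\omega\le k_\ell M_\ell v_\ell\le2\omega\qquad\text{for all }\ell.
\]
The resulting tree market is $m$-thick, because $B_\ell\ge\epsilon v_\ell/H(0)\ge m$.

Let $\nu_\ell$ be $k_\ell/\omega$ times the total arrival rate in and below one slot of level $\ell$, and let $\nu_0=0$. By (G2),
\[
\nu_\ell=\frac{k_\ell M_\ell Q_\ell B_\ell}{\omega}+M_\ell\nu_{\ell-1}\le\frac{1}{2H(y'_\ell)}+M_\ell\nu_{\ell-1}.
\]
We claim that $\nu_\ell\le1/H(y'_\ell)$. This holds for $\ell=1$. If it holds for $\ell-1$, then \eqref{eq:sep} and (G3) give
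\[
M_\ell\nu_{\ell-1}\le\frac1{2H(\epsilon v_\ell)}\le\frac1{2H(y'_\ell)},
\]
so it holds for $\ell$.

Apply \Cref{prop:tree} with $z_\ell=\epsilon v_\ell$. Here $f_\ell=\epsilon v_\ell$, so $k_\ell M_\ell f_\ell\le\omega/2$. Also $k_\ell g_\ell=\omega M_\ell\nu_{\ell-1}H(\epsilon v_\ell)\le\omega/2$. Thus
\[
\ON\le(1/G+3\epsilon)\sum_\ell k_\ell v_\ell+\omega,\qquad\OFF\ge(1-\epsilon)\sum_\ell k_\ell v_\ell.
\]
If $\sum_\ell1/M_\ell\ge1/\epsilon$, then $\omega\le\epsilon\sum_\ell k_\ell v_\ell$, which contradicts \eqref{eq:assume}.

Finally, suppose that gadgets with a given $M$ had unbounded values. We could then pick $\lceil M/\epsilon\rceil$ of them in turn, each with a value large enough for the hypotheses, contradicting the first claim. \qed
\end{proof}

\begin{lemma}\label{lem:tail}
There is a constant $C_1\ge1$ such that $H(y)\le C_1y\Fb(y)$ for all large $y$.
\end{lemma}
\begin{proof}
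Let $M=\lceil4/\epsilon\rceil$, and suppose that $y>0$ satisfies $H(My)>H(y)/2$. Take the trivial code, $y'=y$, $v=y/\epsilon$ and $B=y/H(y)$. Then (G1)--(G3) hold. So does (G4), because
\[
o=\int_0^\infty\bigl(1-e^{-MB\Fb(p)}\bigr)dp\ge\frac12\int_0^\infty\min\{1,MB\Fb(p)\}\,dp\ge\frac12\min\{My,\,MBH(My)\}\ge\frac{My}4\ge v.
\]
For the middle inequality, integrate over $[0,My]$ if $MB\Fb(My)\ge1$, and over $[My,\infty)$ otherwise.

By \Cref{lem:stack}, such $y$ are bounded. For all large $y$ we therefore have $H(y)\le2(H(y)-H(My))\le2My\Fb(y)$. \qed
\end{proof}

\begin{lemma}\label{lem:code}
There is a constant $A\ge1$ such that the following holds for all large $w$. Let $w=(1-\theta)y+\theta y'$, with $0\le y\le y'$ and $0\le\theta\le1$. For every integer
\[
M\ge A\,\frac{H(y)^{1-\theta}H(y')^{\theta}}{H(Gw)},
\]
there is a gadget of value $Gw$ with $M$ branches and thresholds $y,y'$.
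\end{lemma}
\begin{proof}
Put $A_0=20/\epsilon^2$, $A=C_1A_0/\epsilon^2$, $v=Gw$, $B=\epsilon v/H(y)$ and $R=H(y)/H(y')\ge1$. Note that $\epsilon v\le w\le y'$. Call a pair (slot, symbol) \emph{good} if some branch of the slot has an own customer with that symbol and valuation at least $v$. By \Cref{lem:tail}, the number of such customers is Poisson with mean
\[
MB\Fb(v)\ge\frac{M\epsilon H(v)}{C_1H(y)}\ge\frac{A_0}{\epsilon}R^{-\theta}.
\]
If $R^\theta\le A_0$, use the trivial code. Its only pair is good with probability at least $1-e^{-1/\epsilon}\ge1-\epsilon$, and (G1)--(G4) follow.

Now let $R^\theta>A_0$, so that $\theta>0$. Put $r=\lceil y'/(\epsilon v)\rceil$ and $d=\lceil\theta r\rceil$. Then (G3) holds. The left side of (G1) is at most $w+y'/r\le w+\epsilon v$, so (G1) holds too. Since $\theta y'\le v$, we have $r\le2/(\epsilon\theta)$. Moreover,
\[
R^{1-\theta}\ge A_0^{1/\theta-1}\ge1/\theta,\qquad\text{and hence}\qquad R\ge A_0/\theta.
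\]
By Bertrand's postulate there is a prime $Q\in[R/2,R]$. It satisfies (G2), and $Q\ge r$. Use the Reed--Solomon code, whose words list the values of the polynomials of degree less than $d$ at $r$ fixed points of $\mathbb F_Q$. Prescribing any $i\le d$ coordinates leaves exactly $Q^{d-i}$ codewords.

Pairs are good independently, with probability at least $q=A_0R^{-\theta}/2$. By independent thinning we may assume that the probability equals $q$. Let $Z$ count the codewords whose $r$ pairs are all good. Then
\[
\EX Z=Q^dq^r\ge(Q^\theta q)^r\ge\frac{A_0}4,\qquad Qq\ge\frac{A_0R^{1-\theta}}4\ge\frac{A_0}{4\theta}\ge\frac{A_0\epsilon r}8.
\]
Distinct codewords agree in at most $d-1$ coordinates, and those that agree nowhere give independent events. Chebyshev's inequality gives
\[
\prob(Z=0)\le\frac1{\EX Z}+\sum_{i=1}^{d-1}\binom ri(Qq)^{-i}\le\frac{\epsilon^2}5+e^{2\epsilon/5}-1\le\epsilon.
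\]
A good codeword yields a feasible set of value at least $rv$, which proves (G4). \qed
\end{proof}

We now deduce that $\Gamma(F)\le G$. Let $\Psi=-\log H$. Its least concave majorant $\hat\Psi(w)$ is the supremum of $(1-\theta)\Psi(y)+\theta\Psi(y')$ over the representations of $w$ in \Cref{lem:code}. Put
\[
\Hc=e^{-\hat\Psi}\le H,\qquad\rho(w)=\frac{H(Gw)}{\Hc(w)}\in(0,\infty].
\]
Fix $\delta>0$ and let $w_i=(1+\delta)^i$.

\medskip\noindent\textbf{Step 1. The function $\rho$ tends to zero.}
Suppose that $\rho(w)>\eta>0$ for arbitrarily large $w$. Then \Cref{lem:code} gives gadgets of unbounded value with $M=\lceil A/\eta\rceil$, contrary to \Cref{lem:stack}. So $\rho(w)\to0$.

In particular $\hat\Psi$ is finite. It is therefore increasing and continuous on $(0,\infty)$, and $\rho$ is continuous there. By concavity and $\Hc(Gw)\le H(Gw)$,
\[
(G-1)\,w\,\hat\Psi'_+(w)\ge\hat\Psi(Gw)-\hat\Psi(w)\ge-\log\rho(w)\to\infty.
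\]
Choose $w^*\ge mH(0)/\epsilon$ such that, on $[w^*,\infty)$, \Cref{lem:tail,lem:code} apply, $w\hat\Psi'_+(w)\ge1$, and $\rho\le1/(128A)$.

\medskip\noindent\textbf{Step 2. A convergent series.} We show that
\begin{equation}\label{eq:series}
\sum_{i\ge1}\frac{H(Gw_i)}{\Hc(w_{i-1})}=\sum_{i\ge1}\rho(w_i)\frac{\Hc(w_i)}{\Hc(w_{i-1})}<\infty.
\end{equation}
Call $w>0$ a \emph{contact point} if $\hat\Psi(w)=\Psi(w)$. The contact points form a closed subset of $(0,\infty)$, and $\hat\Psi$ is affine on every interval whose interior contains none. Suppose that $\hat\Psi$ is affine on an interval $J\subseteq[w^*,\infty)$. Its slope times the left endpoint of $J$ is at least one, so
\begin{equation}\label{eq:affine}
\sum_{i:\;[w_{i-1},w_i]\subseteq J}\frac{\Hc(w_i)}{\Hc(w_{i-1})}\le\sum_{k\ge0}e^{-\delta(1+\delta)^k}<\infty.
\end{equation}
If the contact points are bounded, this proves \eqref{eq:series}.

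Otherwise, take a contact point $\zeta_0\ge w^*$, and let $\zeta_{b+1}$ be the least contact point that is at least $8\zeta_b/\epsilon$. Let $\rho_b$ be the maximum of $\rho$ on $[\zeta_b,\zeta_{b+1}]$. Consider the terms of \eqref{eq:series} with $w_i\in(\zeta_b,\zeta_{b+1}]$. A bounded number of them have $w_{i-1}<8\zeta_b/\epsilon$, and each of these is at most $\rho_b$. The others are covered by \eqref{eq:affine}. Their total is thus at most a constant times $\rho_b$, and it suffices to show that $\sum_b\rho_b<\infty$.

Apply \Cref{lem:code} at a point $w$ attaining $\rho_b$, with $y\le w\le y'$ the nearest contact points. Then $H(y)^{1-\theta}H(y')^\theta=\Hc(w)$, so we obtain a gadget with
\[
v_b\ge\zeta_b,\qquad y'_b\le\zeta_{b+1},\qquad A/\rho_b\le M_b\le2A/\rho_b.
\]
Call $b$ a \emph{peak} if $\rho_{b'}\le2^{|b-b'|}\rho_b$ for all $b'\ge0$. For any $b$, an index $b^*$ that maximizes $2^{-|b-b^*|}\rho_{b^*}$ exists, and it is a peak by the triangle inequality. It satisfies $\rho_b\le2^{-|b-b^*|}\rho_{b^*}$. Hence
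\[
\sum_b\rho_b\le3\sum_{b\text{ a peak}}\rho_b.
\]

Let $b'\le b-4$ be two peaks. We check \eqref{eq:sep} with gadget $b'$ directly below gadget $b$. Since $b'$ is a peak, $M_{b'}\le2^{b-b'+1}M_b$. Also $y'_{b'}\le(\epsilon/8)^{b-b'-1}v_b$. Therefore
\[
4M_{b'}y'_{b'}\le16(\epsilon/4)^{b-b'-1}M_bv_b\le\epsilon M_bv_b.
\]
Each $\zeta_k$ is a contact point and $8/\epsilon\ge G$, so $H(\zeta_{k+1})\le H(G\zeta_k)\le\rho_kH(\zeta_k)$. We also have $\epsilon v_b\ge\zeta_{b-1}$ and $y'_{b'}\le\zeta_{b-3}$. Since $b$ is a peak,
\[
2M_bH(\epsilon v_b)\le\frac{4A}{\rho_b}\,\rho_{b-2}\,\rho_{b-3}\,H(\zeta_{b-3})\le128A\rho_b\,H(y'_{b'})\le H(y'_{b'}).
\]
So \Cref{lem:stack} applies to every finite set of peaks in one residue class modulo $4$. As $\rho_b\le2A/M_b$, the sum of $\rho_b$ over all peaks is at most $8A/\epsilon$. This proves \eqref{eq:series}.

\medskip\noindent\textbf{Step 3. From the series to $\Gamma(F)$.}
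The function $w\mapsto\hat\Psi(w)+\log(C_1w)$ is a concave increasing bijection from $(0,\infty)$ to $\mathbb R$. Its inverse $Y$ is convex and tends to infinity. If $w=Y(t)\ge w^*$, then \Cref{lem:tail} gives $\Fb(w)\ge\Hc(w)/(C_1w)=e^{-t}$, so $U(t)\ge Y(t)$. Thus $Y-w^*$ is a convex minorant of $U$. It follows that $\Uc(t)\ge Y(t)/(1+\delta)$ for large $t$.

At most $C_1w_i/\Hc(w_i)$ positive integers $k$ have $Y(\log k)\in(w_{i-1},w_i]$. For large $i$, each of them satisfies
\[
\Fb\bigl((1+\delta)^4G\,\Uc(\log k)\bigr)\le\Fb(Gw_{i+2})\le\frac{H(Gw_{i+1})}{G(w_{i+2}-w_{i+1})}\le\frac{H(Gw_{i+1})}{\delta w_i}.
\]
Together they contribute at most $(C_1/\delta)H(Gw_{i+1})/\Hc(w_i)$, which is summable by \eqref{eq:series}. Hence $\Gamma(F)\le(1+\delta)^4G$. Letting $\delta\to0$ completes the proof of \Cref{prop:lower}. \qed

\subsubsection*{Proof of \Cref{cor:hazard}.}
Write $\Lambda=-\log\Fb$, so that $\Lambda'=h$ for large $p$.

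(a) Here $U(t)=o(t)$, so the convex nondecreasing function $\Uc$ is constant.

(b) If $h\to h_\infty$, then $U(t)\sim t/h_\infty$. So $U$ has an affine minorant of every slope below $1/h_\infty$, and $\Uc(t)\sim t/h_\infty$. The terms of \eqref{eq:gamma} are $i^{-G+o(1)}$, which gives $\Gamma=1$.

(c) On some interval $[t_0,\infty)$, $U=\Lambda^{-1}$ is convex. Then $(U-U(t_0))^+$ is a convex minorant of $U$. So $\Uc\sim U$, and we may replace $\Uc$ by $U$ in \eqref{eq:gamma}. For every fixed $G>1$,
\[
\frac{\Lambda(Gp)-\Lambda(p)}{\log\log p}\to\kappa\log G.
\]
Suppose that $\kappa\log G>1$. Choose $\delta>0$ with $\kappa\log(G/(1+\delta))>1$, and let $p_k=(1+\delta)^k$. The terms with $U(\log i)\in(p_{k-1},p_k]$ total at most $e^{\Lambda(p_k)-\Lambda(Gp_{k-1})}$. For large $k$ this is at most $k^{-\alpha}$ with some $\alpha>1$, so the series converges.

Suppose instead that $\kappa\log G<\alpha<1$. By the integral test and the substitution $i=e^{\Lambda(p)}$, the series converges only if $\int^\infty h(p)e^{\Lambda(p)-\Lambda(Gp)}dp$ does. For a large fixed $p_0$, the integral over $[p_0,P]$ is at least $(\Lambda(P)-\Lambda(p_0))(\log P)^{-\alpha}$. Markov's inequality gives $\Lambda(P)\ge\log(P/\EX X)$, so the integral diverges. \qed

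\subsection{Proofs of \Cref{sec:exp}}

\subsubsection*{Proof of \Cref{thm:exp}.}
Write valuations as $s_jX$, with $X$ exponential of mean one.

\medskip\noindent\textbf{Upper bound.}
Normalize $\max_js_j=1$, so that $\sigma\ge1$, and fix $\epsilon\in(0,1)$. Products with $s_j<1/N$ contribute at most $1\le\sigma$ to $\OFF$. Put each other product in the group $c$ for which $a_c\le s_j<(1+\epsilon)a_c$, where $a_c=(1+\epsilon)^{1-c}$. There are at most $C=2+\lfloor\log N/\log(1+\epsilon)\rfloor$ groups. Take $\tau_c=1/C$. Let $\beta_{jc}=1/e$ if $j$ is in group $c$, and $\beta_{jc}=0$ otherwise. Then \Cref{prop:revenue} applies.

Let $T=\log(eC/\epsilon)=\log\log N+O_\epsilon(1)$. A customer in group $c$ with $X>T$ receives the class $c$ and the weight $(1-\epsilon)a_c(X-T)$. \Cref{prop:prophet} applies because
\[
\EX\bigl[e^{(1-\epsilon)(X-T)}\mathbf 1\{X>T\}\bigr]=\frac{e^{-T}}{\epsilon}=\frac1{eC}.
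\]
Each valuation in these groups is at most $s_jT$ plus $(1+\epsilon)/(1-\epsilon)$ times the customer's weight, taken as zero if she has no class. With \Cref{prop:static},
\[
\OFF\le\frac{1+\epsilon}{1-\epsilon}D+(T+1)\sigma\le\Bigl(\frac{1+\epsilon}{1-\epsilon}+\frac{T+1}{\pi_m}\Bigr)\max\{D,\pi_m\sigma\},
\qquad \max\{D,\pi_m\sigma\}\le V.
\]
The price $\log m-\log\log m$ shows that $\pi_m\ge(1-o(1))\log m$. Let $m\to\infty$ and then $\epsilon\to0$.

\medskip\noindent\textbf{Lower bound.}
If $m>\sqrt N$, the claimed value is $1+o(1)$, and $\OFF\ge\ON$ suffices. Otherwise let $M=\lfloor\log N/(4\log\log N)\rfloor$, which tends to infinity. Take a tree market with $L=M$ levels and trivial codes, in which $M_\ell=M$, $B_\ell=m$ and $k_\ell=M^{L-\ell}$. Valuations at level $\ell$ are exponential with mean $M^\ell$.

The products $i$ levels below a slot have total rate $mM^{2i+1}$. The total rate of the market is therefore at most $mM^{2M}\le N$. In \Cref{prop:tree}, choose
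\[
y_\ell=y'_\ell=M^\ell\log m,\qquad z_\ell=M^\ell\Bigl(1+\frac{\log m}M\Bigr).
\]
Then $f_\ell=M^\ell$, and
\[
g_\ell\le\sum_{i\ge1}mM^{2i+1}M^{\ell-i}e^{-M^i-M^{i-1}\log m}\le M^{\ell+1}\sum_{i\ge1}M^ie^{-M^i}\le M^{\ell+1}.
\]
Hence $\ON\le M^{L+1}\bigl((1+1/M)\log m+4\bigr)$.

The largest own valuation in a slot of level $\ell$ is distributed as $M^\ell(\log(mM)+Z)^+$, where $Z$ is a standard Gumbel variable. Since $\EX Z>0$, we obtain $\OFF\ge M^{L+1}\log(mM)$. Finally, $\log M=(1-o(1))\log\log N$, which gives the lower bound on $\OFF/\ON$. As $V\le\ON$, both statements follow. \qed

\subsubsection*{Proof of \Cref{rmk:pool}.}
The seller can simulate independent uniform arrival times by sorting uniform samples. Treat each customer as a separate product, with $\lambda_j=K_j=1$, in \eqref{eq:phi}.

In the proof of \Cref{prop:prophet}, $O_{c+1}(x+\xi(S))$ now depends only on customers outside $S$. So each term factorizes as before.

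For \Cref{prop:revenue}, let $x_t$ be the state at time $t$, and let $x_t^{-j}$ be the state in the run without customer $j$. The latter is independent of her arrival time and valuation. She therefore buys at time $t$ with density
\[
\EX\bigl[\mathbf 1\{x_t^{-j}+e_j\in\cX\}\,\Fb_j(p_j(x_t^{-j},t))\bigr]\ge\EX\bigl[\mathbf 1\{x_t+e_j\in\cX\}\,\Fb_j(p_j(x_t,t))\bigr].
\]
The inequality holds because $x_t+e_j\in\cX$ means that she has not bought, so that $x_t=x_t^{-j}$. Thus \eqref{eq:drift} holds with ``$\ge$'' in place of equality.

\Cref{prop:static} holds with $\pi_{\lfloor m\rfloor}$, by dividing the customers of each original product into groups of size at least $\lfloor m\rfloor$. The upper bounds use only these three propositions. \qed

\end{document}
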